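\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\newcommand{\eps}{\varepsilon}

\title{How Rough Can the Switching Levels of an Energy Storage Policy Be? Two Exact Integral Tests}
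\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shardin and Sz\"olgyenyi showed that a threshold policy for an energy storage under partial information generates a unique strong solution if its two switching levels are of class $C^{5,3}$ and not parallel to the noise. We determine how far the smoothness in the storage level and in time can be lowered, for continuous, separated switching levels that are Lipschitz in the filter and not parallel to the noise.

H\"older exponent $1/2$ in the storage level suffices. So does exponent $1/2$ in time, if the manager waits whenever the price equals a switching level. For concave moduli of continuity $\omega$ with $\omega(r)/\sqrt r$ non-increasing, the exact condition is the Kolmogorov--Petrovskii test. If it fails in both variables, we construct a policy with two strong solutions from one initial state. For switching levels that are non-increasing in the storage level, the exact condition on a concave modulus in that variable is $\int_0 dr/(\sqrt r\,\omega(r))=\infty$. If this fails, we construct a bang-bang policy with no weak solution from an open set of initial states.
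\end{abstract}

\section{Introduction}

In this paper we ask which threshold policies for an energy storage facility can be carried out. Under such a policy the manager buys at the maximal rate below one price level, sells at the maximal rate above a second one, and waits in between. Both switching levels depend on the storage level, on time, and on a filter for the hidden state of the economy. The controlled state solves a stochastic differential equation (SDE) whose drift jumps in a component that carries no noise. The policy is admissible only if this SDE has a solution.

Shardin and Sz\"olgyenyi \cite[Proposition 5.1]{SS} treat two hidden states. They obtain a unique strong solution if the levels have five derivatives in the storage level and the filter, have three in time, and satisfy a non-parallelity condition. They point out that the levels produced by the optimization may be less smooth. It is therefore natural to ask how much smoothness is needed.

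The closest earlier work on less smooth levels that we know of concerns equations without a filter. Bass and Burdzy \cite{BB} prove existence and uniqueness for an ordinary differential equation whose velocity switches when the solution crosses a Brownian path, or a bi-Lipschitz function of one. Their equation comes from an economic model of Burdzy, Frankel, and Pauzner \cite{BFP} with a monotone Lipschitz switching curve. Section \ref{sec:ex} discusses the general SDE literature.

Our contribution consists of two counterexamples, each matched exactly by an existence and uniqueness theorem. We allow any number of hidden states, keep non-parallelity, and assume Lipschitz dependence on the filter. Let $\omega_1$ and $\omega_2$ be concave moduli of continuity in the storage level and in time. Let $M$ be the maximal rate and $c$ the non-parallelity constant.
\begin{enumerate}
\item Suppose that $\omega_i(r)/\sqrt r$ is non-increasing. Then pathwise uniqueness holds for all levels with these moduli and all initial states if and only if at least one of $\omega_1(Mr)/(2c)$ and $\omega_2(r)/c$ is a lower function for Brownian motion. In that case a strong solution exists as well. If only the condition on $\omega_2$ holds, our existence statement requires the manager to wait when the price equals a level.
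\item All levels that are non-increasing in the storage level, with modulus $\omega_1$, give a unique strong solution from every initial state if and only if $\int_0 dr/(\sqrt r\,\omega_1(r))=\infty$. Otherwise even weak existence can fail, from an open set of initial states.
\end{enumerate}
Thus the critical H\"older exponent is $1/2$, and for uniqueness it is needed in only one of the two variables. These results concern the admissibility of given policies. We do not claim that the levels in our counterexamples are optimal for the reward in \cite{SS}.

Section \ref{sec:model} sets up the controlled system path by path. Section \ref{sec:ex} states the existence and uniqueness theorems, whose proofs are in Appendix \ref{app}. Section \ref{sec:counter} constructs the counterexamples, and Section \ref{sec:out} lists remaining questions.

\section{The controlled energy storage system}\label{sec:model}

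\paragraph{Price and filter.}
Fix $T,\kappa,\sigma>0$, numbers $\mu_1>\dots>\mu_D$ with $D\ge2$, an intensity matrix $\Lambda$, and a Lipschitz function $K$. Let $\Delta$ be the closed probability simplex in $\R^D$. Put $h=\kappa\mu/\sigma$ and $g_i(\nu)=\nu_i(h_i-\langle h,\nu\rangle)$. As derived in \cite[Section 2]{SS}, the price $S$ and the filter $\pi$ satisfy
\begin{equation}\label{eq:Spi}
\begin{aligned}
dS_t&=\kappa\bigl(\langle\mu,\pi_t\rangle+K(t)-S_t\bigr)dt+\sigma\,dB_t,& S_0&=s_0,\\
d\pi_t&=\Lambda^\top\pi_t\,dt+g(\pi_t)\,dB_t,&\pi_0&=\nu_0\in\Delta.
\end{aligned}
\end{equation}
Here $B$ is a scalar Brownian motion with augmented filtration $(\cF_t)$.

\paragraph{Threshold policies.}
The storage level takes values in $I=[\un q,\ov q]$. The maximal rates $\ov u\ge0\ge\un u$ are Lipschitz functions on $I$, neither identically zero, with $\ov u(\ov q)=\un u(\un q)=0$. Let $M=\max_I\max(\ov u,-\un u)$, and let $L$ be the sum of their Lipschitz constants.

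\emph{Switching levels} are continuous functions $\ov b<\un b$ on $I\times\Delta\times[0,T]$. As in \cite{SS}, the upper bar refers to buying. An unbarred symbol such as $b$ stands for either member of a pair. The storage level starts at $q_0\in I$, is absolutely continuous, and satisfies, for almost every $t$,
\begin{equation}\label{eq:Q}
\dot Q_t=\begin{cases}
\ov u(Q_t),&S_t<\ov b(Q_t,\pi_t,t),\\
0,&\ov b(Q_t,\pi_t,t)<S_t<\un b(Q_t,\pi_t,t),\\
\un u(Q_t),&S_t>\un b(Q_t,\pi_t,t).
\end{cases}
\end{equation}
A \emph{tie rule} selects one of the two adjacent rates at each point where the price equals a level. The rule in \cite{SS} always trades. The \emph{waiting rule} always selects $0$.

We call the system \emph{well posed} if, for almost every path of $B$, equation \eqref{eq:Q} has exactly one solution, and this solution is $(\cF_t)$-adapted. This implies strong existence and pathwise uniqueness.

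\paragraph{Pathwise formulation.}
We use the transformation of Doss \cite{Doss} and Sussmann \cite{Sus}. Let $\cW$ be the space of continuous paths on $[0,T]$ starting at $0$, with the supremum norm. Put $H=\operatorname{diag}(h)$ and $\Gamma_xp=e^{xH}p/|e^{xH}p|_1$. On $\Delta$, the maps $\Gamma_x$ form the flow of $g$. For $w\in\cW$ set
\[
S^w_t=y_t+\sigma w_t,\qquad \pi^w_t=\Gamma_{w_t}p_t,
\]
where $Y^w=(y,p)$ starts at $(s_0,\nu_0)$ and solves
\[
\dot y=\kappa\bigl(\langle\mu,\pi^w\rangle+K-S^w\bigr),\qquad
\dot p=\bigl(e^{-wH}\Lambda^\top e^{wH}+\langle h,\pi^w\rangle H-\tfrac12H^2\bigr)p .
\]
For $\|w\|\le R$ the matrix acting on $p$ is bounded and has non-negative off-diagonal entries. So $Y^w$ stays in a compact subset of $\R\times([0,\infty)^D\setminus\{0\})$, on which the right-hand sides are Lipschitz. By It\^o's formula, $(S^B,\pi^B)$ is the unique solution of \eqref{eq:Spi}. Gronwall's lemma gives a constant $C=C(R)$ such that, for $\|w\|,\|w'\|\le R$ and $0\le t\le t+a\le T$,
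\begin{equation}\label{eq:Y}
|Y^{w'}_t-Y^w_{t+a}|\le C\Bigl(a+\int_0^t|w'_r-w_{r+a}|\,dr\Bigr),\qquad |Y^w_t-Y^w_{t+a}|\le Ca .
\end{equation}

The switching functions $f^w(q,t)=S^w_t-b(q,\pi^w_t,t)$ are jointly continuous in $(w,q,t)$. A \emph{relaxed solution} for a pair $(\ov f,\un f)$ is a Lipschitz function $Q$ with values in $I$ such that, almost everywhere,
\[
\dot Q=\ov\theta\,\ov u(Q)+\un\theta\,\un u(Q),\qquad
\1_{\{\ov f<0\}}\le\ov\theta\le\1_{\{\ov f\le0\}},\qquad
\1_{\{\un f>0\}}\le\un\theta\le\1_{\{\un f\ge0\}},
\]
with $\ov f,\un f$ evaluated at $(Q_t,t)$. Every solution of \eqref{eq:Q} is a relaxed solution. Conversely, a relaxed solution that spends zero time at ties solves \eqref{eq:Q} for every tie rule.

\begin{lemma}\label{lem:ext}
For each $w\in\cW$ there are a largest and a smallest relaxed solution $Q^+(w)$ and $Q^-(w)$ for $(\ov f^w,\un f^w)$ starting at $q_0$. The value $Q^\pm_t(w)$ is Borel in $w$ and depends only on $w|_{[0,t]}$.
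\end{lemma}

\begin{proof}
Extend the data to $q\in\R$ by projecting onto $I$. Then $I$ is invariant. The permitted velocities form a non-empty closed subinterval of $[-M,M]$, with closed graph in $(w,q,t)$. For such inclusions, solutions exist up to time $T$ from every point, and a uniform limit of solutions for $w_n\to w$ is a solution for $w$; see \cite[\S\S7--8]{Fil}.

The solution set is therefore compact. It is closed under pointwise maxima and minima, so it has a largest and a smallest element. The limit property makes $Q^+_t$ upper and $Q^-_t$ lower semicontinuous. The last claim holds because every solution on $[0,t]$ extends to $[0,T]$.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $Q,Q'$ be relaxed solutions on $[t_0,t_1]$ for continuous pairs $(\ov f,\un f)$ and $(\ov f',\un f')$. Let $\rho(t)=\rho_0e^{Lt}$ with $\rho_0\ge0$. Suppose that, for both members, $f'(q',t)>f(q,t)$ whenever $q'-q=\rho(t)$. If $Q'-Q\le\rho$ at $t_0$, then $Q'-Q\le\rho$ on $[t_0,t_1]$.
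\end{lemma}

\begin{proof}
Otherwise there is a time $t_2$ with $Q'-Q=\rho$ at $t_2$ and $Q'-Q>\rho$ on an interval just after it. By continuity, $f'(Q'_t,t)>f(Q_t,t)$ near $t_2$. Hence $\ov\theta'\le\ov\theta$ and $\un\theta'\ge\un\theta$ there, and so $\dot Q'-\dot Q\le L|Q'-Q|$. Gronwall's lemma gives a contradiction.
\end{proof}

Comparison already shows that non-uniqueness is confined to exceptional initial states.

\begin{proposition}\label{prop:gen}
For arbitrary switching levels and fixed $(q_0,\nu_0)$, we have $Q^+(B)=Q^-(B)$ almost surely for all but countably many $s_0$.
\end{proposition}

\begin{proof}
Raising $s_0$ by $a>0$ raises both switching functions by $ae^{-\kappa t}$. By Lemma \ref{lem:comp}, the new $Q^+$ lies below the old $Q^-$. So the open intervals $(\E\int_0^TQ^-_t\,dt,\ \E\int_0^TQ^+_t\,dt)$ belonging to different $s_0$ are disjoint, and only countably many are non-empty.
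\end{proof}

\section{Existence and uniqueness results}\label{sec:ex}

Zvonkin \cite{Zv} and Veretennikov \cite{Ve} allow bounded measurable drift, but need non-degenerate noise. Hess-Childs and Rowan \cite{HR} show that this regularity is sharp. For degenerate noise, Leobacher, Sz\"olgyenyi, and Thonhauser \cite{LST} allow a jump across a smooth hypersurface that is not parallel to the noise, and \cite{SS} adds time dependence. Leobacher and Sz\"olgyenyi \cite{LS} treat more general hypersurfaces. M\"uller-Gronbach, Rauh\"ogger, and Yaroslavtseva \cite{MRY} give a complete proof for $C^4$ hypersurfaces of positive reach, under further conditions on the coefficients.

These works on degenerate noise remove the jump by a change of variables, which differentiates the hypersurface several times. We work instead with extremal solutions, as Bass and Burdzy \cite{BB} do, and compare them along coupled Brownian paths.

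A \emph{modulus} is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is \emph{regular} if $\omega(r)/\sqrt r$ is non-increasing for small $r$.

\begin{assumption}\label{ass}
For $c\in(0,\sigma]$ and moduli $\omega_1,\omega_2$, consider the following conditions on both levels:
\begin{enumerate}
\item[(b1)] $b$ is Lipschitz in $\nu$, uniformly in $(q,t)$, and $b(q,\Gamma_x\nu,t)-b(q,\nu,t)\le(\sigma-c)x$ for $x\ge0$;
\item[(b2)] $|b(q,\nu,t)-b(q',\nu,t)|\le\omega_1(|q-q'|)$;
\item[(b3)] $|b(q,\nu,t)-b(q,\nu,t')|\le\omega_2(|t-t'|)$.
\end{enumerate}
\end{assumption}

\begin{remark}
For $b$ of class $C^1$, condition (b1) says that $\sigma-\langle g,\nabla_\nu b\rangle\ge c$. The non-parallelity condition of \cite[Proposition 5.1]{SS} says that this expression does not vanish. It equals $\sigma$ at the vertices of $\Delta$. By connectedness and compactness, the hypotheses of that proposition therefore imply (b1) for some $c$.
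\end{remark}

Put
\[
\varphi_1(r)=\frac{\omega_1(Mr)}{2c},\qquad\varphi_2(r)=\frac{\omega_2(r)}{c},\qquad
\cI(\varphi)=\int_0^1\frac{\varphi(r)}{r^{3/2}}\exp\Bigl(-\frac{\varphi(r)^2}{2r}\Bigr)dr .
\]
For a regular modulus $\varphi$, the Kolmogorov--Petrovskii test \cite[\S\S1.8, 4.12]{IM} gives the following, almost surely and for every constant $a\ge0$.
\begin{enumerate}
\item[(K1)] If $\cI(\varphi)<\infty$, then $|B_r|<\varphi(r)-ar$ for all small $r>0$.
\item[(K2)] If $\cI(\varphi)=\infty$, then each of $B_r$ and $-B_r$ exceeds $\varphi(r)+ar$ at arbitrarily small times $r>0$. In this case $\varphi$ is called a lower function.
\end{enumerate}
The classical statement has $a=0$. The linear term is allowed by the Cameron--Martin theorem.

\begin{theorem}\label{thm:A}
Let the switching levels satisfy (b1), and let the initial state be arbitrary.
\begin{enumerate}
\item[(i)] If (b2) holds with $\omega_1$ regular and $\cI(\varphi_1)=\infty$, then the system is well posed for every tie rule.
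\item[(ii)] If (b3) holds with $\omega_2$ regular and $\cI(\varphi_2)=\infty$, then pathwise uniqueness holds for every tie rule, and the system is well posed for the waiting rule.
\end{enumerate}
\end{theorem}

Part (i) requires only continuity in time, and part (ii) only continuity in the storage level. Rougher levels are possible if they do not rise as the storage fills. Put
\[
\cJ(\omega)=\int_0^1\frac{dr}{\sqrt r\,\omega(r)} .
\]

\begin{theorem}\label{thm:B}
Let the switching levels be non-increasing in $q$ and satisfy (b1) and (b2) with $\cJ(\omega_1)=\infty$. Then the system is well posed for every initial state and every tie rule.
\end{theorem}

Both theorems are proved in Appendix \ref{app}. We will need the second test in discrete form. For a modulus $\omega$ and large $n$, let $r_n=\omega^{-1}(2^{-n})$. Concavity gives $r_{n+1}\le r_n/2$, so the part of $\cJ(\omega)$ over $[r_{n+1},r_n]$ is comparable to $2^n\sqrt{r_n}$. Hence
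\begin{equation}\label{eq:disc}
\cJ(\omega)=\infty\quad\Longleftrightarrow\quad\sum_n2^n\sqrt{r_n}=\infty .
\end{equation}

\section{Counterexamples for the energy storage process}\label{sec:counter}

We now show that neither test can be weakened, for any choice of the model data in Section \ref{sec:model}.

\paragraph{Two strong solutions.}
The first example is of Peano type: two solutions separate faster than the noise can mix them. For H\"older drifts this mechanism appears in Tanaka, Tsuchiya, and Watanabe \cite{TTW} and in Chaudru de Raynal \cite{CdR}.

\begin{theorem}\label{thm:nonuniq}
Let $c\in(0,\sigma]$, and let $\omega_1,\omega_2$ be regular moduli with $\cI(\varphi_1)<\infty$ and $\cI(\varphi_2)<\infty$. There are switching levels satisfying (b1)--(b3) and an initial state such that, for every tie rule, the system has two strong solutions on $[0,T]$ that are almost surely different.
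\end{theorem}

\begin{proof}
We first choose the dependence on the filter so that the constant $c$ is attained. For $\nu\in\Delta$ with $0<\nu_1<1$, let $x(\nu)$ be the unique root of
\[
\sum_{i\ge2}\nu_ie^{(h_1-h_i)x}=\nu_1 .
\]
This function is smooth and satisfies $x(\Gamma_a\nu)=x(\nu)+a$. It tends uniformly to $+\infty$ as $\nu_1\to1$ and to $-\infty$ as $\nu_1\to0$. Its truncation $\chi$ to $[-1,1]$ is therefore Lipschitz on $\Delta$, and $\chi(\Gamma_a\nu)-\chi(\nu)\le a$ for $a\ge0$.

Take $s_0=0$ and any $\nu_0$ with first entry $1/2$, so that $x(\nu_0)=0$. For small $t$ we have $\chi(\pi_t)=B_t+x(p_t/|p_t|_1)$. By \eqref{eq:Y}, almost surely,
\begin{equation}\label{eq:eff}
S_t-(\sigma-c)\chi(\pi_t)=cB_t+O(t)\qquad(t\to0).
\end{equation}

Let $\varphi=\min(\varphi_1,\varphi_2)$, which is concave. Suppose first that $M=\ov u(q_0)$ for some $q_0$. Define
\[
\ov b(q,\nu,t)=(\sigma-c)\chi(\nu)+2c\,\varphi\bigl((q-q_0)^+/M\bigr)-c\,\varphi(t),
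\]
and let $\un b$ be a constant larger than $\max\ov b$. Condition (b1) follows from the properties of $\chi$. Conditions (b2) and (b3) follow from the subadditivity of $\varphi$.

Let $\dot\zeta=\ov u(\zeta)$ with $\zeta_0=q_0$. Then $\zeta_t-q_0\ge Mt(1-Lt)$, and concavity gives $\varphi((\zeta_t-q_0)/M)\ge(1-Lt)\varphi(t)$. Apply (K1) to $\varphi_1$ and $\varphi_2$ and use \eqref{eq:eff}. Almost surely, for all small $t>0$,
\[
\ov f^B(q_0,t)=cB_t+c\varphi(t)+O(t)>0,\qquad
\ov f^B(\zeta_t,t)\le cB_t-c\varphi(t)+O(t)<0 .
\]
The selling level is not reached for small $t$. So both the constant $q_0$ and $\zeta$ are relaxed solutions on a short interval, and $Q^-(B)\ne Q^+(B)$ almost surely.

It remains to check that $Q^\pm(B)$ solve \eqref{eq:Q} up to time $T$. Both levels are Lipschitz in $q$, uniformly in $(\nu,t)$, on $[\un q,q_0]$ and on each $[q_0+1/m,\ov q]$. Apply Lemma \ref{lem:ties}(i) on each of these sets, with a multiple of $\sqrt r$ as modulus. By Fubini's theorem, $Q^\pm(B)$ spend zero time at ties. They are adapted by Lemma \ref{lem:ext}, so they are strong solutions.

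If instead $M=-\un u(q_0)$, take $\un b=(\sigma-c)\chi-2c\varphi((q_0-q)^+/M)+c\varphi(t)$ and a constant $\ov b<\min\un b$. The same argument applies with the signs reversed.
\end{proof}

\paragraph{No solution.}
By Proposition \ref{prop:gen}, the initial state above has to be special. Existence, in contrast, can fail on an open set. We use a buying level shaped like a Cantor staircase that travels at half the charging rate. To follow it, the storage would have to be charged at half rate, which a bang-bang policy cannot do.

\begin{theorem}\label{thm:nonex}
Let $\omega_1$ be a modulus with $\cJ(\omega_1)<\infty$. There are switching levels and a non-empty open interval $I_0\subset I$ with the following properties.
\begin{enumerate}
\item[(i)] The levels are independent of $\nu$ and non-increasing in $q$. They satisfy (b1)--(b3) with $c=\sigma$ and $\omega_2=\omega_1$.
\item[(ii)] For every $(s_0,q_0,\nu_0)\in\R\times I_0\times\Delta$ and every tie rule, the system has no weak solution on $[0,T]$.
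\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the levels.} Choose $m\in(0,1]$ and an interior point $q_*$ of $I$ such that $\ov u\ge m$ on a neighbourhood $I_*$ of $q_*$. Put
\[
\xi(q)=\int_{q_*}^q\frac{dq'}{\max(\ov u(q'),m)},\qquad \omega=\frac m2\,\omega_1,\qquad r_n=\omega^{-1}(2^{-n}).
\]
Let $\delta=2^{-N}$, where $N$ will be large. For a dyadic rational $d\in(-\delta,\delta)$, let $n(d)$ be the least $n\ge N$ with $2^nd\in\mathbb Z$, and put $l_d=r_{n(d)}$. At most $2^{n+1}\delta$ points have $n(d)=n$. By \eqref{eq:disc}, as $N\to\infty$,
\begin{equation}\label{eq:small}
\sum_d\sqrt{l_d}\le2\delta\sum_{n\ge N}2^n\sqrt{r_n}=o(\delta),\qquad l:=\sum_dl_d=o(\delta^2).
\end{equation}

Let $G_d$ be the open interval of length $l_d$ with left endpoint $\sum_{d'>d}l_{d'}$. These intervals are disjoint and cover $[0,l]$ up to a null set. Let $\gamma$ be the continuous non-increasing function that equals $d$ on $G_d$, $\delta$ on $(-\infty,0]$, and $-\delta$ on $[l,\infty)$.

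Suppose that $2^{-n}<|\gamma(z)-\gamma(z')|\le2^{-n+1}$, where $n\ge N$. Then some $d$ with $n(d)\le n$ lies strictly between the two values, so $|z-z'|\ge r_n$. Thus $\gamma$ has modulus $2\omega=m\omega_1$. Since $\xi$ is increasing and $1/m$-Lipschitz, and $m\omega_1(r/m)\le\omega_1(r)$, the levels
\[
\ov b(q,\nu,t)=\gamma\bigl(\xi(q)-t/2\bigr),\qquad\un b\equiv1
\]
satisfy (i). Let $I_0=\{q:|\xi(q)|<\delta^2\}$.

\emph{Step 2: a necessary condition on the price path.} Put
\[
t_0=\frac{\delta^2}{1+M/m},\qquad W=[t_0+4\delta^2,t_0+5\delta^2],\qquad E=\bigl\{|S_t|<\delta\text{ for }t_0\le t\le t_0+5\delta^2\bigr\}.
\]
Take $N$ so large that $7\delta^2\le T$, $2l\le\delta^2$, and every $M$-Lipschitz path from $I_0$ stays in $I_*$ until time $7\delta^2$.

Suppose that $E$ occurs and that $Q$ solves \eqref{eq:Q} with $q_0\in I_0$. Set $Z_t=\xi(Q_t)-t/2$, so that $|Z_{t_0}|\le2\delta^2$. On $[t_0,t_0+5\delta^2]$ we have $|\dot Z|=1/2$ almost everywhere, whatever the tie rule. Moreover $\dot Z=1/2$ when $Z<0$, and $\dot Z=-1/2$ when $Z>l$. Hence $Z\in[0,l]$ throughout $W$. A Lipschitz function has derivative zero almost everywhere on the preimage of a null set. Therefore
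\[
\delta^2=\sum_d\bigl|\{t\in W:Z_t\in G_d\}\bigr| .
\]

While $Z\in G_d$ and $S\ne d$, we have $\dot Z=\frac12\operatorname{sign}(d-S)$. On each component of $\{t\in W:S_t\ne d\}$, the projection of $Z$ onto the closure of $G_d$ is thus monotone. So $Z$ spends at most time $2l_d$ in $G_d$ during that component. Every component, except possibly the last, ends at a time when $S=d$. It follows that
\begin{equation}\label{eq:nec}
\delta^2\le2l+\sum_d\Theta_d,\qquad
\Theta_d=\bigl|\{t\in W:\ S\text{ hits }d\text{ during }[t,t+2l_d]\}\bigr| .
\end{equation}
This condition involves only the price path.

\emph{Step 3: the condition fails with positive probability.} The price is an Ornstein--Uhlenbeck process with an additional bounded drift. By Girsanov's theorem its law on $[0,T]$ is equivalent to that of $s_0+\sigma B$, so we may compute under the latter.

The event $\{|S_{t_0}|<\delta/2\}$ has positive probability, and we condition on it. By scaling, $E$ then has probability at least $p_*>0$, where $p_*$ depends only on $\sigma$. For $t\in W$, the density of $S_t$ is at most $1/(\sigma\delta)$. The later increments are independent of $S_t$, and their range over time $2l_d$ has mean length at most $C\sigma\sqrt{l_d}$, with $C$ absolute. So $S$ hits $d$ during $[t,t+2l_d]$ with probability at most $C\sqrt{l_d}/\delta$. By \eqref{eq:small},
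\[
\E\sum_d\Theta_d\le C\delta\sum_d\sqrt{l_d}=o(\delta^2).
\]
For large $N$, chosen independently of the initial state, Markov's inequality shows that \eqref{eq:nec} has conditional probability less than $p_*$. Hence with positive probability $E$ occurs and \eqref{eq:nec} fails. For these price paths \eqref{eq:Q} has no solution, adapted or not.
\end{proof}

For powers, the four theorems give the following.

\begin{corollary}
Let $\alpha_1,\alpha_2\in(0,1]$ and use the waiting rule. Consider all switching levels that satisfy (b1) and are uniformly $\alpha_1$-H\"older in $q$ and $\alpha_2$-H\"older in $t$. If $\max(\alpha_1,\alpha_2)\ge1/2$, the system is always well posed. If $\max(\alpha_1,\alpha_2)<1/2$, pathwise uniqueness fails for some of these levels and weak existence fails for others.
\end{corollary}

\begin{proof}
For the first claim, use Theorem \ref{thm:A} with a multiple of $\sqrt r$. For the second, use Theorems \ref{thm:nonuniq} and \ref{thm:nonex} with $\omega_1(r)=\omega_2(r)=r^{\max(\alpha_1,\alpha_2)}$.
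\end{proof}

\begin{remark}
The first test also fixes the constants. If $\omega_i(r)=a_i\sqrt{r\log\log(1/r)}$ near $0$, uniqueness holds throughout the class (b1)--(b3) exactly when $a_1\le c\sqrt{8/M}$ or $a_2\le c\sqrt2$. For non-increasing levels with $\omega_1(r)=\sqrt r\,(\log(1/r))^a$ near $0$, existence holds throughout the class (b1)--(b2) exactly when $a\le1$.
\end{remark}

\section{Outlook}\label{sec:out}

We do not know whether existence in Theorem \ref{thm:A}(ii) extends to the rule that always trades. For levels that are not monotone, we have found the exact condition for existence together with uniqueness, but not the one for existence alone. Theorems \ref{thm:A}(i) and \ref{thm:nonex} place the latter between our two tests. Finally, Lemma \ref{lem:comp} uses that there is a single storage and that trading does not move the price. With several coupled storages or with price impact, more regularity may be needed.

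\appendix
\section{Proof of the existence and uniqueness results}\label{app}

Throughout, (b1) holds and the initial state is fixed. We first express the levels in the coordinate of the noise.

\begin{lemma}\label{lem:beta}
For each level there is a continuous function $\beta^w(q,t)$ of $(w,q,t)$ such that $\psi^w(q,t):=w_t-\beta^w(q,t)$ has the same sign as $f^w(q,t)$. If $b$ is non-increasing in $q$, so is $\beta^w$. For every $R$ there is $C=C(R)>0$ such that, for $\|w\|,\|w'\|\le R$ and $0\le t\le t+a\le T$,
\begin{align}
|\beta^{w'}(q',t)-\beta^w(q,t+a)|&\le\frac{\omega_1(|q-q'|)}c+\varphi_2(a)+Ca+C\int_0^t|w'_r-w_{r+a}|\,dr,\label{eq:E1}\\
|\beta^w(q,t)-\beta^w(q,t+a)|&\le\varphi_2(a)+Ca.\label{eq:E2}
\end{align}
Here (b2) is needed only for the pair $q,q'$, and (b3) only if $a>0$.
\end{lemma}

\begin{proof}
Write $Y^w_t=(y,p)$. By (b1), the continuous function $x\mapsto y+\sigma x-b(q,\Gamma_xp,t)$ increases with slope at least $c$. Its value at $w_t$ is $f^w(q,t)$. Let $\beta^w(q,t)$ be its zero, which is bounded for $\|w\|\le R$. A change of $(y,p,q,t)$ moves the zero by at most $1/c$ times the change of the function at that zero. Now use Assumption \ref{ass} and \eqref{eq:Y}.
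\end{proof}

Relaxed solutions depend only on the signs of the switching functions, so Lemma \ref{lem:comp} applies with $\psi$ in place of $f$. We use four further facts.
\begin{enumerate}
\item[(F1)] Since $\ov f^w>\un f^w$, at each $(w,q,t)$ we have $\un f^w<0$ or $\ov f^w>0$. Near that point, all permitted velocities lie in $[0,M]$ or in $[-M,0]$, respectively.

\item[(F2)] If Brownian motions $B^n$ satisfy $\|B^n-B\|\to0$ almost surely, then $F(B^n)\to F(B)$ in probability for every real Borel function $F$ on $\cW$. Indeed, by Lusin's theorem $F$ is uniformly continuous on compact sets of Wiener measure arbitrarily close to $1$. In particular, $\P(B\in A,\,B^n\in A)\to\P(B\in A)$ for Borel sets $A$.

\item[(F3)] For $C=C(R)$ let $k_t=(e^{Ct}-1)/C$. Then $k_t-C\int_0^tk_r\,dr=t$. By the Cameron--Martin theorem, the law of $B+\eps k$ tends to that of $B$ in total variation as $\eps\to0$.

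\item[(F4)] Let $(\cG_n)$ be a filtration, $E_n\in\cG_n$, and $A_n\in\cG_\infty$. Suppose that almost surely $E_n$ occurs infinitely often and $\liminf\P(A_n\mid\cG_n)>0$. Then almost surely $E_n\cap A_n$ occurs infinitely often. To see this, let $n\to\infty$ in $\P(\bigcup_{j\ge m}(E_j\cap A_j)\mid\cG_n)\ge\1_{E_n}\P(A_n\mid\cG_n)$ and use L\'evy's zero-one law.
\end{enumerate}

\begin{lemma}\label{lem:uniq}
Under the hypotheses of either part of Theorem \ref{thm:A}, $Q^+(B)=Q^-(B)$ almost surely.
\end{lemma}

\begin{proof}
Fix $R>2$ and $\eps>0$ with $\eps\|k\|\le1$. In each case we construct Brownian motions $B^n\to B$, put $w'=B^n+\eps k$, and argue on $\{\|B\|\le R-2\}$ for large $n$. By (K2), the stopping times $\tau=\tau_n$ below tend to $0$ almost surely.

\emph{Case (i): reflection.} Let
\[
\tau=\inf\{r\ge1/n:B_r\le-\varphi_1(r)\}\wedge T,\qquad B^n_t=B_t-2B_{t\wedge\tau}.
\]
The values $f^w(q_0,0)$ do not depend on $w$. So (F1) gives $Q^+_\tau(w')-Q^-_\tau(B)\le M\tau$. Let $t\ge\tau$ and $q'-q=M\tau e^{Lt}$. Concavity gives $\omega_1(q'-q)/c\le2\varphi_1(\tau)e^{Lt}$. Since $-2B_\tau\ge2\varphi_1(\tau)$, estimate \eqref{eq:E1} and (F3) yield
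\[
\psi^{w'}(q',t)-\psi^B(q,t)\ge\eps t-2\varphi_1(\tau)(e^{Lt}-1)-Ct\|B^n-B\| .
\]
For large $n$ this is positive for all $t\in[\tau,T]$. By Lemma \ref{lem:comp}, $Q^+_t(w')\le Q^-_t(B)+M\tau e^{LT}$ on that interval.

\emph{Case (ii): time shift.} Suppose first that $\un f^w(q_0,0)<0$. Let
\[
\tau=\inf\{r\ge1/n:B_r\le-\varphi_2(r)-2Cr\}\wedge T,\qquad B^n_t=B_{\tau+t}-B_\tau .
\]
By (F1), $Q^-_\tau(B)\ge q_0$. Since $w'_t-B_{t+\tau}=|B_\tau|+\eps k_t$, estimate \eqref{eq:E1} gives
\[
\psi^{w'}(q,t)-\psi^B(q,t+\tau)\ge C\tau+t\,(\eps-C|B_\tau|)>0
\]
for $t\le T-\tau$. By Lemma \ref{lem:comp} with $\rho_0=0$, we get $Q^+_t(w')\le Q^-_{t+\tau}(B)\le Q^-_t(B)+M\tau$.

\emph{Conclusion.} Fix $t\in(0,T)$. In both cases, (F2) applied to $F=Q^+_t(\cdot+\eps k)$ shows that $Q^+_t(B+\eps k)\le Q^-_t(B)$ almost surely on $\{\|B\|\le R-2\}$. Hence
\[
\E Q^+_t(B+\eps k)\le\E Q^-_t(B)+(\ov q-\un q)\,\P(\|B\|>R-2).
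\]
Let $\eps\to0$ using (F3), and then let $R\to\infty$. We obtain $\E Q^+_t(B)\le\E Q^-_t(B)$. The claim follows because $Q^-\le Q^+$ and both are continuous.

In the remaining part of case (ii) we have $\ov f^w(q_0,0)>0$. Stop when $B_r\ge\varphi_2(r)+2Cr$ and take $w'=B^n-\eps k$. Then $Q^+_\tau(B)\le q_0$, and the same comparison gives $Q^+_{t+\tau}(B)\le Q^-_t(w')$. Passing to the limits as above finishes the proof.
\end{proof}

Existence depends on the behaviour at ties. Here we apply the integral test backwards from a fixed time. Kolmogorov's test plays a similar role for boundary atoms of reflected Brownian motion in Burdzy, Chen, and Sylvester \cite{BCS}.

\begin{lemma}\label{lem:ties}
Let $Q\in\{Q^+,Q^-\}$ and $t\in(0,T)$. The following holds for each level.
\begin{enumerate}
\item[(i)] Suppose that (b2) holds for $q,q'$ in an interval $J\subset I$, with $\omega_1$ regular and $\cI(\varphi_1)=\infty$. Then $\P\bigl(Q_t(B)\in J,\ \psi^B(Q_t(B),t)=0\bigr)=0$.
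\item[(ii)] Under the hypotheses of Theorem \ref{thm:A}(ii), the probability that $\psi^B(Q_t(B),t)=0$ and that $Q(B)$ has a non-zero derivative at $t$ is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat B_r=B_t-B_{t-r}$ for $r\le t$. For an increasing lower function $\varphi$ and $a>0$, define
\[
\tau=\tau_n=\inf\Bigl\{r\ge1/n:\ \hat B_r=\max_{[0,r]}\hat B\ge\varphi(r)+ar\Bigr\}\wedge t .
\]
If $\hat B_r\ge\varphi(r)+ar$, the same inequality holds at the time of the maximum of $\hat B$ on $[0,r]$. So $\tau_n\to0$ by (K2).

Let $B^n$ arise from $B$ by changing the sign of the increments on $[t-\tau,t]$. The reflection principle for $\hat B$ shows that $B^n$ is a Brownian motion. Moreover $B^n\to B$ and
\[
B^n_t=B_t-2\hat B_\tau,\qquad\int_0^t|B^n_r-B_r|\,dr=o(\tau).
\]
The two paths agree up to time $t-\tau$. Hence $Q_{t-\tau}(B^n)=Q_{t-\tau}(B)$ by the pathwise statement of Lemma \ref{lem:ext}.

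(i) Take $\varphi=\varphi_1$ and $a=1$. Let $A$ be the set of paths for which the event in (i) occurs. By (F1), $|Q_t(B^n)-Q_t(B)|\le M\tau$ for large $n$. If both $B$ and $B^n$ lie in $A$, then \eqref{eq:E1} gives
\[
2\varphi_1(\tau)+2\tau\le B_t-B^n_t=\beta^B(Q_t(B),t)-\beta^{B^n}(Q_t(B^n),t)\le2\varphi_1(\tau)+o(\tau).
\]
This is impossible for large $n$. By (F2), $\P(B\in A)=0$.

(ii) We treat the buying level, where a non-zero derivative must be positive. The selling level is symmetric. For positive rationals $R,v$ and $\eta<\min(t,T-t)$, let $A$ be the Borel set of paths $w$ with
\[
\|w\|\le R,\qquad\ov\psi^w(Q_t(w),t)=0,\qquad v<\frac{Q_{t+r}(w)-Q_t(w)}r<2v\quad\text{for }0<|r|\le\eta .
\]
These countably many sets cover the event in question. Fix $N$, and take $\varphi=\max(\varphi_2,N\sqrt r)$ and $a=2C(R)$. By regularity, $\varphi$ coincides near $0$ with $\varphi_2$ or with $N\sqrt r$, so it is a lower function.

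Suppose that $B,B^n\in A$ and that $n$ is large. Then $q:=Q_t(B^n)$ lies strictly between $Q_{t-\tau}(B)$ and $Q_{t+\tau}(B)$. Let $r\in(t-\tau,t+\tau)$ be the first time after $t-\tau$ at which $Q(B)$ reaches $q$. We must have $\ov\psi^B(q,r)\le0$, since otherwise $Q(B)$ would be non-increasing near $r$. By \eqref{eq:E1} and \eqref{eq:E2},
\[
B_r\le\ov\beta^B(q,r)\le\ov\beta^{B^n}(q,t)+\varphi_2(\tau)+C\tau+o(\tau)<B^n_t+\hat B_\tau=B_t-\hat B_\tau .
\]
Since $\hat B_\tau=\max_{[0,\tau]}\hat B$, this forces $r>t$. Therefore $\min_{[0,\tau]}(B_{t+\cdot}-B_t)<-N\sqrt\tau$. As $\tau$ is $\cF_t$-measurable, this last event has probability $\P(|B_1|>N)$. By (F2), $\P(B\in A)\le\P(|B_1|>N)$. Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
By Lemmas \ref{lem:ext} and \ref{lem:uniq}, there is almost surely exactly one relaxed solution, and it is adapted. This gives uniqueness for every tie rule. Now use Lemma \ref{lem:ties} and Fubini's theorem. In case (i), the relaxed solution spends zero time at ties. In case (ii), its derivative vanishes at almost every tie, so it obeys the waiting rule.
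\end{proof}

For monotone levels we start with a fact from real analysis.

\begin{lemma}\label{lem:real}
Let $\omega$ be a modulus with $\cJ(\omega)=\infty$. Let $z:[0,1]\to\R$ be monotone with $|\lambda-\lambda'|\le\omega(|z(\lambda)-z(\lambda')|)$ for all $\lambda,\lambda'$. Then, for almost every $\lambda$,
\[
\limsup_{\delta\to0}\,\delta^{-2}|z(\lambda+\delta)-z(\lambda-\delta)|=\infty .
\]
\end{lemma}

\begin{proof}
Let $m_n(\lambda)$ be the absolute increment of $z$ over the dyadic interval of length $2^{-n}$ that contains $\lambda$. Then $m_n\ge r_n=\omega^{-1}(2^{-n})$. Put $X_n=2^n\sqrt{m_n}$, and give $[0,1]$ Lebesgue measure and the dyadic filtration $(\mathcal D_n)$. The inequality $\sqrt x+\sqrt y\ge\sqrt{x+y}+\frac12\sqrt{\min(x,y)}$ shows that
\[
\E(X_{n+1}\mid\mathcal D_n)\ge X_n+2^{n-1}\sqrt{r_{n+1}} .
\]
Also $X_{n+1}\le2X_n$. For $a\ge X_0$, let $N$ be the first index with $X_N>a$. Then
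\[
2a\ge\E X_{n\wedge N}\ge\P(N=\infty)\sum_{j<n}2^{j-1}\sqrt{r_{j+1}} .
\]
By \eqref{eq:disc}, $N<\infty$ almost everywhere. Since $a$ is arbitrary, $\sup_nX_n=\infty$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Fix a level and $t\in(0,T)$, and drop $t$ from $\beta^w$ and $\psi^w$. Extend $\beta^w$ continuously to $\R$ with slope $-1$ outside $I$. The extension is non-increasing and has modulus $\omega(r)=\omega_1(r)/c+r$. By concavity $\omega$ is at most a multiple of $\omega_1$ on $[0,1]$, so $\cJ(\omega)=\infty$. Estimate \eqref{eq:E1} with $q=q'$ and $a=0$ remains valid. Let $\ell^w(x,\delta)$ be the length of the interval $\{q\in\R:|\beta^w(q)-x|\le\delta\}$, and put $\delta_n=2^{-n}$.

\emph{Step 1: the level has long, nearly flat pieces close to $B_t$.} We claim that the Borel set
\[
\mathcal N=\bigl\{w:\ \sup_n\delta_n^{-2}\ell^w(w_t,\delta_n)<\infty\bigr\}
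\]
has Wiener measure zero. Fix $R$, let $\eps=1/\|k\|$, and let $\|w\|\le R-1$. Put $w^\lambda=w+\lambda\eps k$ for $\lambda\in[0,1]$. By \eqref{eq:E1} and (F3), for $\lambda<\lambda'$,
\[
\eps t(\lambda'-\lambda)\le\psi^{w^{\lambda'}}(q)-\psi^{w^\lambda}(q)\le2(\lambda'-\lambda).
\]
Let $z(\lambda)$ be the smallest zero of $\psi^{w^\lambda}$. By the lower bound, $z$ is decreasing and satisfies the hypothesis of Lemma \ref{lem:real} with modulus $\omega/(\eps t)$. By the upper bound,
\[
\ell^{w^\lambda}(w^\lambda_t,2\delta)\ge z(\lambda-\delta)-z(\lambda+\delta).
\]
Since $\ell$ is monotone in $\delta$, we get $w^\lambda\notin\mathcal N$ for almost every $\lambda$. By Fubini's theorem, $\P(B+\lambda\eps k\in\mathcal N)\le\P(\|B\|>R-1)$ for almost every $\lambda$. Let $\lambda\to0$ using (F3), and then let $R\to\infty$. This proves the claim.

\emph{Step 2: such pieces are visible before time $t$.} Let $\beta_n$ and $\ell_n$ belong to the path $B$ stopped at time $t-\delta_n$. By \eqref{eq:E1}, almost surely,
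\begin{equation}\label{eq:frozen}
\sup_q|\beta_n(q)-\beta^B(q)|=o(\delta_n).
\end{equation}
By Step 1, the events $E_n=\{\ell_n(B_t,2\delta_n)>2M\delta_n^2\}$ almost surely occur infinitely often. They belong to $\cG_n=\cF_{t-\delta_n}\vee\sigma(B_t)$.

Put $t_n=t-\delta_n^2$ and $U_n=(B_t-B_{t_n})/\delta_n$. Given $\cG_n$, the variable $U_n$ is Gaussian with mean $B_t-B_{t-\delta_n}\to0$ and variance $1-\delta_n$. Apply (F4) with $A_n=\{|U_n|\le1\}$. It follows that the events
\[
E'_n=\{\ell_n(B_{t_n},3\delta_n)>2M\delta_n^2\}\in\cF_{t_n}
\]
almost surely occur infinitely often.

\emph{Step 3: the storage cannot cross them in time.} Let $Q=Q^+(B)$. The interval $I_n=[Q_{t_n}-M\delta_n^2,Q_{t_n}+M\delta_n^2]$ contains $Q_t$. On $E'_n$, the monotone function $\beta_n-B_{t_n}$ cannot take both a value above $3\delta_n$ and a value below $-3\delta_n$ on $I_n$. Let $e_n=1$ if it is at most $3\delta_n$ on $I_n$, and let $e_n=-1$ otherwise. This sign is $\cF_{t_n}$-measurable.

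The event $A'_n=\{e_nU_n\ge4\}$ has a fixed positive probability given $\cF_{t_n}$. On $E'_n\cap A'_n$ we have $|B_t-\beta_n(Q_t)|\ge\delta_n$. By (F4), this almost surely happens infinitely often. Together with \eqref{eq:frozen}, it gives $B_t\ne\beta^B(Q_t)$ almost surely. By Fubini's theorem, $Q^+(B)$ spends zero time at ties, so it is a strong solution for every tie rule.

\emph{Step 4: uniqueness.} Both switching functions are non-decreasing in $q$, and along $Q^+$ they are non-zero at almost every time. The coefficients $\theta^\pm$ of $Q^\pm$ therefore satisfy $\ov\theta^+\le\ov\theta^-$ and $\un\theta^+\ge\un\theta^-$ almost everywhere. Hence $\dot Q^+-\dot Q^-\le L(Q^+-Q^-)$, and $Q^+=Q^-$ by Gronwall's lemma.
\end{proof}

\end{document}
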